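# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS ITERATIONS WITH FLEXIBLE COMMUNICATION IN NONLINEAR NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Baz, Spiteri, Miellou and Gazen proved that asynchronous iterations with flexible communication increase to the minimal dual solution of a strictly convex network flow problem. Their hypotheses include a nonempty compact reduced dual solution set, an m-continuous submapping, a starting subsolution below the minimal solution, and reading times that are nondecreasing and tend to infinity. A short, self-contained proof is given under the same hypotheses. One chain of inequalities carries the induction, and the limit of that chain identifies the solution. Neither an auxiliary sequence nor the continuity of the relaxation mapping is used.

**Keywords:** Asynchronous iterations, flexible communication, submappings, monotone convergence, convex network flow problems.

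## 1. INTRODUCTION

We study the dual of a network flow problem with strictly convex arc costs. Its variables are node prices, and each price interacts only with those of neighbouring nodes. The prices can therefore be computed by processors that work with outdated data and never wait for one another. Such methods go back to [ChM69] and [Bau78], and they were applied to this dual problem by Bertsekas and El Baz [BeE87].

El Baz, Spiteri, Miellou and Gazen [ESM96] allowed a processor to publish a price before it has finished computing it. The published value may be any point of an interval bounded by two approximations of the exact relaxation step. Their main theorem, [ESM96, Proposition 3.4], is restated with its hypotheses as Proposition 3.1 below. Related models are analysed in [MES98] for M-functions and in [EFS05] for contractions; see also the survey [Elb22]. Building a bounded monotone sequence and showing that its limit is a fixed point is a classical technique (see [OrR70]), with asynchronous versions in [Mie75], [Cou77], [Elt84], and [Elb90]. A recent version for inflationary mappings on finite lattices, with bounded delays, is in [GaG26].

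The only proof of this particular theorem known to us is the one in [ESM96, Section 7], which runs through forty numbered formulas. It propagates five properties by an induction with several cases. It then invokes the continuity of the relaxation mapping, taken from [BeE87], and identifies the limit through an auxiliary interleaved sequence.

In this paper we prove the same theorem from a single chain of inequalities. Apart from the monotonicity and boundedness of the iterates, the induction keeps one fact: *a published price does not exceed the exact relaxation of the data from which it was computed*. Counting time zero as an update removes the case distinctions. The same fact bounds every published price by the relaxation of the limit vector, which makes the continuity of the relaxation mapping unnecessary.

Two ingredients come from [ESM96]: the comparison of an update with the previous update of the same node, in their (7.19) to (7.21), and the enclosure of the lower approximation between consecutive prices, in their (7.36). Our contribution is the shorter argument built from them. We use no result of [ESM96] or [BeE87], only textbook facts of convex analysis.

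Section 2 states the problem. Section 3 defines the algorithms and states the theorem. Section 4 concludes, and Section 5 contains the proof.

## 2. THE PROBLEM

### 2.1. Problem formulation

Take a connected directed graph with node set $N$ and arc set $A$, supplies $b_i$ with $\sum_{i\in N}b_i=0$, and arc costs $c_{ij}:R\to(-\infty,+\infty]$. The flow problem, assumed feasible, is

$$\min\sum_{(i,j)\in A}c_{ij}(f_{ij})\quad\text{subject to}\quad\sum_{(i,j)\in A}f_{ij}-\sum_{(m,i)\in A}f_{mi}=b_i,\quad i\in N.$$

**Assumption 2.1.** Every $c_{ij}$ is strictly convex and lower semicontinuous, and its conjugate $c^*_{ij}(t)=\sup_f\{tf-c_{ij}(f)\}$ is finite for all real $t$.

This gathers Assumptions 2.1 to 2.3 of [ESM96]. A finite conjugate of a closed strictly convex function is continuously differentiable [Roc70, Theorem 26.3 and Corollary 25.5.1]. Thus each $\nabla c^*_{ij}$ is continuous and nondecreasing.

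### 2.2. The dual problem

The dual cost of a price vector $p\in R^N$ is the convex function

$$q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_{i\in N}b_ip_i,$$

with partial derivatives

$$g_i(p)=\sum_{(i,j)\in A}\nabla c^*_{ij}(p_i-p_j)-\sum_{(m,i)\in A}\nabla c^*_{mi}(p_m-p_i)-b_i.$$

Vectors are ordered componentwise, and $(t;p)$ stands for $p$ with its $i$-th component replaced by $t$. The formula for $g_i$ shows that $\sum_{i\in N}g_i(p)=0$, that $g_i(t;p)$ is continuous and nondecreasing in $t$, and that

$$p\le p'\ \text{ and }\ p_i=p'_i\quad\Longrightarrow\quad g_i(p)\ge g_i(p').\tag{2.1}$$

### 2.3. The dual optimal solution set

Fix a node $d$, and put $I=N-\{d\}$ and $P=\{p\in R^N\mid p_d=0\}$. By convexity, the set of minimizers of $q$ on $P$ is

$$P^*=\{p\in P\mid g_i(p)=0\text{ for all }i\in I\}.$$

Since the $g_i$ sum to zero, $g_d$ also vanishes on $P^*$.

**Assumption 2.2.** $P^*$ is compact and not empty.

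This is Assumption 2.4 of [ESM96]. We write $\underline p$ for the least element of $P^*$, called the minimal solution, and set $P'=\{p\in P\mid p\le\underline p\}$.

**Remark 2.1.** The existence of $\underline p$, which the theorem presupposes, is due to [BeE87]. For completeness, here is a standard lattice argument. If $r$ is the componentwise minimum of two elements of $P^*$, then (2.1) gives $g_i(r)\ge0$ for all $i\in N$. These numbers sum to zero, so $r\in P^*$. A minimizer of $\sum_ip_i$ on $P^*$ is therefore its least element.

## 3. PARALLEL ITERATIVE ALGORITHMS

### 3.1. Relaxation

If a closed convex function has one nonempty bounded level set, all its level sets are bounded [Roc70, Corollary 8.7.1]. Hence, by Assumption 2.2, for $p\in P$ and $i\in I$ the function $t\mapsto q(t;p)$ has a least minimizer $\underline F_i(p)$. With $\underline F_d=0$, this defines the minimal relaxation mapping $\underline F$. As $\underline F_i(p)$ is the least zero of the nondecreasing function $t\mapsto g_i(t;p)$, we have

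$$\underline F_i(p)=\min\{t\mid g_i(t;p)\ge0\},\qquad g_i(\underline F_i(p);p)=0.\tag{3.1}$$

### 3.2. Submappings

The definitions below are those of [ESM96], where $L$ and $U$ are written $\check F'$ and $\check F$. The notation $p(k)\uparrow p$ means that the sequence is nondecreasing with limit $p$.

**Definition 3.1.** A mapping $L=(L_i)_{i\in I}$ is a *submapping* on $P'$ if, whenever $i\in I$, $p\in P'$ and $p_i\le\underline F_i(p)$,

$$p_i\le L_i(p)\le\underline F_i(p),\qquad\text{and}\qquad L_i(p)=p_i\ \text{ only if }\ \underline F_i(p)=p_i.$$

**Definition 3.2.** A submapping $L$ is *order continuous* if $p(k)\uparrow p$ in $P'$ implies $L_i(p(k))\uparrow L_i(p)$ for each $i\in I$.

**Definition 3.3.** A submapping $U$ is *m-continuous* if it has an order continuous minorant, that is, an order continuous submapping $L$ such that, for each $i\in I$,

$$p\in P'\ \text{ and }\ p_i\le\underline F_i(p)\quad\Longrightarrow\quad p_i\le L_i(p)\le U_i(p)\le\underline F_i(p).\tag{3.2}$$

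### 3.3. Asynchronous iterative algorithms with flexible communication

**Definition 3.4.** Let $U$ and $L$ be as in Definition 3.3. Each node $i\in I$ has an infinite set $T^i$ of positive integer update times. At time $k\in T^i$ it reads the vector $x^i(k)\in P$ with components $x^i_j(k)=p_j(\tau^i_j(k))$, $j\in I$. The integer reading times satisfy

$$0\le\tau^i_j(k)\le k-1,\qquad\tau^i_i(k)=k-1,\tag{3.3}$$

$$\tau^i_j\text{ is nondecreasing on }T^i\text{ and tends to infinity}.\tag{3.4}$$

An *asynchronous iteration with flexible communication* is a sequence $\{p(k)\}$ in $P$ such that, for $i\in I$ and $k\ge1$,

$$p_i(k)\in[L_i(x^i(k)),\,U_i(x^i(k))]\ \text{ if }k\in T^i,\qquad p_i(k)=p_i(k-1)\ \text{ otherwise}.\tag{3.5}$$

The delays may be unbounded, several nodes may update at once, and the choice within the interval is arbitrary. The iteration is *well defined* if, whatever the earlier choices, each $x^i(k)$ satisfies the premise of (3.2). In particular, the interval in (3.5) is then never empty.

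**Proposition 3.1** ([ESM96, Proposition 3.4]). Suppose that Assumptions 2.1 and 2.2 hold, that $U$ is an m-continuous submapping on $P'$, and that $p(0)\in P'$ satisfies $p(0)\le\underline F(p(0))$. Then the iteration of Definition 3.4 is well defined and $p(k)\uparrow\underline p$.

**Proof:** see Appendix.

**Remark 3.1.** Reversing every arc and replacing $b$ by $-b$ turns $q(p)$ into $q(-p)$. Applied to that problem, Proposition 3.1 gives the counterpart for supermappings and the maximal solution stated in [ESM96, Remark 3.3].

## 4. CONCLUSIONS

The convergence theorem of [ESM96] follows, with its hypotheses unchanged, from the chain (5.1) below. The network enters the proof only through three properties of $\underline F$: it is monotone, it satisfies $\underline F(\underline p)\le\underline p$, and it has no fixed point in $P'$ other than $\underline p$. Proposition 3.1 therefore holds for any mapping with these three properties, whether or not it is continuous.

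## 5. APPENDIX: PROOF OF PROPOSITION 3.1

**A.) The relaxation mapping.** When $p$ increases, the set in (3.1) can only shrink, by (2.1). So $\underline F$ is monotone. Since $g_i(\underline p)=0$, (3.1) also gives $\underline F(\underline p)\le\underline p$. Finally, (3.1) shows that a fixed point of $\underline F$ lies in $P^*$, so a fixed point in $P'$ must equal $\underline p$.

**B.) The induction.** Count $0$ as an update time of every node, with $x^i(0)=p(0)$. We show by induction on $k$ that the iteration is well defined up to time $k$ and that

(a) $p(0)\le\dots\le p(k)\le\underline p$;

(b) $p_i(l)\le\underline F_i(x^i(l))$ for each $i\in I$ and each update time $l\le k$ of $i$.

For $k=0$ this is the hypothesis on $p(0)$. Assume it for $k-1$. Only the nodes $i$ with $k\in T^i$ need attention. Take such a node, let $l$ be its previous update time, and put $x=x^i(k)$.

By (a), (3.3) and (3.4), we have $x^i(l)\le x\le\underline p$. The price of $i$ has not changed since time $l$, so (b) and the monotonicity of $\underline F$ give

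$$x_i=p_i(k-1)=p_i(l)\le\underline F_i(x^i(l))\le\underline F_i(x).$$

Thus (3.2) applies at $x$. The update is well defined, and every choice allowed by (3.5) satisfies

$$p_i(k-1)\le L_i(x)\le p_i(k)\le\underline F_i(x)\le\underline F_i(\underline p)\le\underline p_i.\tag{5.1}$$

This gives (a) and (b) at time $k$.

**C.) The limit.** By (a), $p(k)\uparrow u$ for some $u\in P'$. Fix $i\in I$. By (3.4), $x^i(k)\uparrow u$ along $T^i$. In particular $\underline F_i(x^i(k))\le\underline F_i(u)$, so (5.1) yields

$$p_i(k-1)\le L_i(x^i(k))\le p_i(k)\le\underline F_i(u),\qquad k\in T^i.$$

Let $k\to\infty$ in $T^i$. Since $L$ is order continuous, we obtain $L_i(u)=u_i\le\underline F_i(u)$. Definition 3.1 then forces $\underline F_i(u)=u_i$. This holds for every $i\in I$, so $u=\underline p$ by part A.

Q.E.D.

**Remark 5.1.** The termination analysis of [ESM96, Section 4.3.1] also uses the inequalities $g_i(p(k))\le0$, $i\in I$, which are carried through the induction there. They can be read off afterwards. If $l$ is the last update time of $i$ with $l\le k$, then $p_i(k)=p_i(l)\le\underline F_i(x^i(l))\le\underline F_i(p(k))$. Hence $g_i(p(k))\le0$ by (3.1).

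## References

[Bau78] G. M. Baudet, *Asynchronous iterative methods for multiprocessors*, J. Assoc. Comput. Mach., 25 (1978), pp. 226-244.

[BeE87] D. P. Bertsekas and D. El Baz, *Distributed asynchronous relaxation methods for convex network flow problems*, SIAM J. Control Optim., 25 (1987), pp. 74-85.

[ChM69] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199-222.

[Cou77] P. Cousot, *Asynchronous iterative methods for solving a fixed point system of monotone equations in a complete lattice*, Research Report 88, Laboratoire IMAG, Grenoble, 1977.

[EFS05] D. El Baz, A. Frommer, and P. Spiteri, *Asynchronous iterations with flexible communication: contracting operators*, J. Comput. Appl. Math., 176 (2005), pp. 91-103.

[Elb90] D. El Baz, *M-functions and parallel asynchronous algorithms*, SIAM J. Numer. Anal., 27 (1990), pp. 136-140.

[Elb22] D. El Baz, *On parallel or distributed asynchronous iterations with unbounded delays and possible out of order messages or flexible communication for convex optimization problems and machine learning*, arXiv:2210.04626 (2022).

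[Elt84] M. N. El Tarazi, *Algorithmes mixtes asynchrones, étude de la convergence monotone*, Numer. Math., 44 (1984), pp. 363-369.

[ESM96] D. El Baz, P. Spiteri, J. C. Miellou, and D. Gazen, *Asynchronous iterative algorithms with flexible communication for nonlinear network flow problems*, J. Parallel Distrib. Comput., 38 (1996), pp. 1-15.

[GaG26] V. K. Garg and R. Garg, *Computing least fixed points with overwrite semantics in parallel and distributed systems*, arXiv:2602.10486 (2026).

[MES98] J. C. Miellou, D. El Baz, and P. Spiteri, *A new class of asynchronous iterative algorithms with order intervals*, Math. Comp., 67 (1998), pp. 237-255.

[Mie75] J. C. Miellou, *Itérations chaotiques à retards, étude de la convergence dans le cas d'espaces partiellement ordonnés*, C. R. Acad. Sci. Paris, 280 (1975), pp. 233-236.

[OrR70] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

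[Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
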